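\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{appendix}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}

\title{Breakdown Thresholds for Anchor-based Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering on the $K$ nearest neighbor graph of $m$ random anchors is known to recover separated clusters exactly. We ask how many extra anchors an adversary must plant to spoil this. In dimension three or more, with $K=o(\sqrt m)$, any $K$ planted anchors cause only a vanishing error, while $K+2$ can merge two clusters. Exact recovery survives a constant multiple of $K$. In the plane, exact recovery is more fragile. For two convex polygons in general position whose sharpest corner, of angle $\theta$, faces a side, we prove that the threshold is
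\[
\frac{\theta}{\pi}\left(\frac{K}{\log(m/K)}+\frac23\right)
\]
planted anchors, whatever the sampling density. With the usual logarithmic choice of $K$ this number is bounded, and a single planted point can be enough to mislabel polynomially many others. These results yield sharp contamination levels for the anchor-based algorithm. For the same $K$, it withstands at least about $n/m$ times as many planted data points as full spectral clustering on $n$ points.
\end{abstract}

\section{Introduction and Motivation}

Spectral clustering embeds a data set using the lowest eigenvectors of a graph Laplacian and then applies $k$-means \cite{tutorial}. The AnchorNN algorithm of de Kergorlay and Higham \cite{dKH} does this for the $K$ nearest neighbor ($K$NN) graph of $m$ anchors, drawn at random from the $n$ data points. Every other point receives the label of its nearest anchor. For clusters at positive distance from one another, it is shown in \cite{dKH} that the method is consistent when $K\ge C\log m$ and $K=o(m)$. The last appendix of that paper points out that more is true: every point is labeled correctly. The reason is that the components of the graph are precisely the clusters. One extra point, placed between two clusters, can invalidate this argument, and it is not clear whether it can also invalidate the conclusion.

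Several lines of work bear on this issue. The continuum limit of the $K$NN Laplacian for a clean sample is studied by Ting, Huang and Jordan \cite{THJ} and by Calder and Garc\'ia Trillos \cite{CGT}. Hoffmann et al.\ \cite{HHOS} analyze continuum operators for nearly separated densities. Maier, Hein and von Luxburg \cite{MHL} and Arias-Castro, Chen and Lerman \cite{ACL} allow randomly scattered outliers, which they remove before clustering. Ina et al.\ \cite{Ina} describe how outliers can form a spectral cluster of their own. Arbitrary outliers have been handled by purpose-built algorithms for block models \cite{CaiLi} and sub-Gaussian mixtures \cite{SSH}. Hennig \cite{Hennig} adapts the breakdown point of robust statistics to cluster analysis, and Biggio et al.\ \cite{Biggio} attack single linkage by planting bridges between clusters. Jia, Cao and Gong \cite{JCG} show that voting over subsamples of size $m$ protects an arbitrary classifier. Their certificate rests on a subsample missing every corrupted point, so it extends to order $n/m$ such points.

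We know of no sharp result on the number of arbitrarily placed points that unmodified $K$NN spectral clustering can withstand, with or without anchors. Here we supply such results. Theorem~\ref{thm:break} locates the point at which a positive fraction of labels can be corrupted, and Theorem~\ref{thm:exact} gives the order of the number of planted points under which every label stays correct. Our main result, Theorem~\ref{thm:poly}, gives the precise threshold for exact recovery of polygonal clusters in the plane. Corollary~\ref{cor} turns these into thresholds for the contaminated fraction of the data. For a given $K$ and a given level of contamination, they impose an \emph{upper} limit on the number of anchors.

\section{The AnchorNN Algorithm with Planted Points}\label{sec:alg}

Let $X_n\subset\R^d$ be the clean data and let $Y\subset X_n$ be a uniformly chosen set of $m$ \emph{clean anchors}. Let $Z$ be any list of further points of $\R^d$, the \emph{planted anchors}. Repetitions are allowed, and $Z$ may depend on $X_n$ and $Y$. Two vertices of $Y\cup Z$ are adjacent, written $x\sim y$, when at least one is among the $K$ nearest neighbors of the other. The unnormalized Laplacian $\Delta$ of this graph has the form
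\[
Q(u,f):=\langle\Delta u,f\rangle=\sum_{\{x,y\}:\,x\sim y}(u(x)-u(y))(f(x)-f(y)),\qquad Q(u):=Q(u,u),
\]
and eigenvalues $0=\lambda_1\le\lambda_2\le\cdots$. The algorithm of \cite{dKH} proceeds as follows.
\begin{enumerate}
\item Take orthogonal eigenvectors $u_1,\dots,u_k$ for $\lambda_1,\dots,\lambda_k$. We scale them so that $\|u_l\|^2=m$.
\item Partition the embedded anchors $\xi(x):=(u_1(x),\dots,u_k(x))$ by $k$-means.
\item Give each remaining point the label of its nearest anchor.
\end{enumerate}
By $k$-means we mean a global minimizer of the $k$-means cost. Ties at any stage may be resolved arbitrarily. Full spectral clustering is the case $Y=X_n$.

\section{A Circuit Calculation}\label{sec:circuit}

We first explain informally where the planar threshold comes from. Nothing in this section is used in the proofs.

Regard each edge as a unit resistor \cite{DS}, and put $r=(K/m)^{1/2}$ and $L=\log(m/K)$. In the plane $Q(u)\approx\frac{K^2}{8\pi}\int|\nabla u|^2$ for smooth $u$, regardless of the density. Measure resistance in units of $4L/K^2$. Plant $s$ points, each having half of its neighbors at a corner of angle $\theta$ of one cluster and half on a side of the other. Current between the clusters then meets three resistances in series.
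\begin{itemize}
\item It spreads out from a region of size $r$ at the corner, at resistance $\pi/\theta$.
\item It crosses $s$ planted points in parallel, each of resistance $K/L$.
\item It spreads out from $s$ thin circular segments on the side. A segment of area $r^2$ has width of order $r^{2/3}$, so each contributes resistance $2/3$.
\end{itemize}
The second eigenvector behaves like the potential, and $2$-means cuts it halfway between its values on the two clusters. The corner should therefore change label when $\pi/\theta>(K/L+2/3)/s$. We will prove that it does, and that no other placement succeeds with asymptotically fewer points.

\section{Breakdown of AnchorNN spectral clustering}

\subsection{Setting for Breakdown Analysis}

Let $d\ge2$ and $k\ge2$. The clusters $C_1,\dots,C_k\subset\R^d$ are bounded connected open sets with Lipschitz boundary, and the least distance between two of them is $\delta>0$. The clean data are i.i.d.\ with law $\nu$, which has a uniformly continuous density $q$ on $\Omega:=\bigcup_iC_i$ with $\inf_\Omega q>0$. Limits are taken as $m\to\infty$, and w.h.p.\ means with probability tending to one. As in \cite{dKH}, we assume throughout that
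\begin{equation}\label{eq:K}
K\ge\kappa_0\log m,\qquad K=o(m),
\end{equation}
where $\kappa_0\ge1$ is a sufficiently large constant depending on $\Omega$ and $q$. Put
\[
r:=(K/m)^{1/d},\qquad L:=\log(m/K),\qquad
\Lambda:=\begin{cases}L,&d=2,\\ 1,&d\ge3.\end{cases}
\]

\begin{defn}
The \textbf{error} of the output is the fraction of $X_n$ that is mislabeled, minimized over renumberings of the labels. The output is \textbf{exact} if, after renumbering, step~3 assigns the label $i$ to every point of $C_i$, for all $i$.
\end{defn}

\subsection{Main Results}

\begin{thm}[Breakdown]\label{thm:break}
\
\begin{itemize}
\item[(i)] Let $d\ge3$, $s\le K$ and $(K+1-s)m/K^2\to\infty$. Then the largest error over all $Z$ with $|Z|\le s$ tends to zero in probability. In particular, $s=K$ is allowed if $K=o(\sqrt m)$. For $d=2$ the conclusion holds if $s=o(K)$.
\item[(ii)] For every $d\ge2$ there is a deterministic $Z$ with $|Z|=K+2$ for which, w.h.p., two entire clusters receive the same label.
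\end{itemize}
\end{thm}

Part (ii) builds on the familiar fact that $K+1$ remote points form a component. Part (i) says that no subtler strategy does better. At $|Z|=K+1$ the kernel of $\Delta$ can have dimension $k+1$, and the outcome then depends on which eigenvectors are selected.

\begin{thm}[Exact recovery]\label{thm:exact}
There exists $c>0$, depending on $\Omega$ and $q$, such that w.h.p.\ the output is exact for every $Z$ with $|Z|\le cK/\Lambda$.
\end{thm}

For $d\ge3$ this order is optimal by Theorem~\ref{thm:break}(ii). The next theorem shows that the logarithm is needed for $d=2$, and finds the constants. Let $k=d=2$, let $C_1$ and $C_2$ be convex polygons, and let $\theta$ be the smallest of all their interior angles. We make two assumptions.
\begin{itemize}
\item[(P1)] A line that touches both polygons, and has both on the same side, meets each of them in a single point.
\item[(P2)] Some vertex $v$ of $C_1$ with angle $\theta$ faces a side of $C_2$. That is, there is a point $x_0$, equidistant from the polygons, such that $x_0-v$ is interior to the normal cone of $C_1$ at $v$, and the point of $\overline{C_2}$ nearest to $x_0$ is not a vertex.
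\end{itemize}

\begin{thm}[Sharp threshold for polygons]\label{thm:poly}
Assume (P1) and (P2), and let
\[
s_*:=\frac\theta\pi\left(\frac KL+\frac23\right).
\]
\begin{itemize}
\item[(i)] If $\limsup s/s_*<1$, then w.h.p.\ the output is exact for every $Z$ with $|Z|\le s$.
\item[(ii)] If $s/s_*\to\sigma\in(1,\infty)$ and $(1+1/\sigma)/2<\beta<1$, then there is a deterministic $Z$ with $|Z|=s$ for which, w.h.p., every point of $C_1\cap B(v,r^\beta)$ is mislabeled.
\end{itemize}
\end{thm}

The region in (ii) holds order $K(m/K)^{1-\beta}$ clean anchors. If $K\sim\kappa\log m$, the least number of planted anchors that can destroy exactness is therefore w.h.p.\ equal to $\lceil(\theta/\pi)(\kappa+2/3)\rceil$, provided the expression being rounded is not an integer. This number is one for a sufficiently sharp corner; see Appendix~\ref{app:further}.

The guarantees above hold against an adversary who knows the anchors, whereas the attacks use only $\nu$, $m$ and $K$. So we may also let the adversary act before the anchors are drawn. Suppose that a nonrandom number of arbitrarily placed points is added to $X_n$, making up at most a fraction $\varepsilon$ of the enlarged data set, and that $m$ anchors are then drawn uniformly from this set.

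\begin{corollary}[Contamination thresholds]\label{cor}
\
\begin{itemize}
\item[(i)] Let $d\ge3$. If $\limsup\varepsilon m/K<1$, the error tends to zero in probability for every such contamination. If $\liminf\varepsilon m/K>1$, some contamination merges two clusters w.h.p.
\item[(ii)] In the setting of Theorem~\ref{thm:poly}, let $K/L\to\infty$ and $\varepsilon_*:=\theta K/(\pi mL)$. If $\limsup\varepsilon/\varepsilon_*<1$, the output is exact w.h.p.\ for every such contamination. If $\liminf\varepsilon/\varepsilon_*>1$, some contamination destroys exactness w.h.p.
\end{itemize}
\end{corollary}

For $d\ge3$, full spectral clustering is thus defeated by $K+2$ planted data points, while AnchorNN with the same $K$ withstands $(1-o(1))Kn/m$ of them.

\section{Summary}

Exact recovery by AnchorNN does not require the graph to split into the true clusters. In dimension three or more it persists under order $K$ arbitrary anchors, and the error stays negligible until the planted anchors are nearly numerous enough to form a component. In the plane the first failure can come a logarithmic factor earlier, at a threshold set by the angle of a corner. In both cases, using fewer anchors raises the tolerable contamination as well as lowering the cost.

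The proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:further} records the limits of the results.

\begin{appendices}
\section{Proofs of Theorems~\ref{thm:break}--\ref{thm:poly}}\label{app:proofs}

From now on $s=|Z|$. Implied constants and $o(\cdot)$ terms are uniform over the lists $Z$ under consideration. The events on which we work involve only the clean sample.

\subsection{Preliminary results}

\begin{lemma}\label{lem:count}
There are constants $a\in(0,1)$ and $c,A_0>0$ such that w.h.p., for all $x\in\overline\Omega$,
\[
|Y\cap B(x,ar/2)|\ge cK,\qquad |Y\cap B(x,4ar)|\le K/10,\qquad |Y\cap B(x,A_0r)|>K.
\]
\end{lemma}

\begin{proof}
Take an $(ar/4)$-net of $\overline\Omega$ with $O(m/K)$ points. Choose $a$ so that any ball of radius $5ar$ has expected count at most $K/20$. Since the boundary is Lipschitz, the balls of radii $ar/4$ and $A_0r/2$ about a net point have expected counts at least $2cK$ and $2K$, for suitable $c$ and $A_0\ge1$. Chernoff's inequality gives failure probability at most $3e^{-c'K}$ at each net point, and \eqref{eq:K} permits a union bound.
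\end{proof}

We work on this event, and assume also that $|Y\cap C_i|=(\nu(C_i)+o(1))m$. Every ball of radius $O(r)$ then holds $O(K)$ clean anchors. Moreover, whatever $Z$ may be,
\begin{equation}\label{eq:radius}
\text{the $K$ nearest neighbors of a vertex $x$ lie within $\dist(x,\Omega)+A_0r$ of $x$.}
\end{equation}

For a function $u$ on $Y\cup Z$ and a set $B\subset\R^d$, write
\[
e(y):=\sum_{x\sim y}(u(x)-u(y))^2,\qquad Q[B]:=\sum_{y\in Y\cap B}e(y),\qquad D:=\frac{\sqrt{Q(u)}}K.
\]
Fix a smooth $\phi:\R^d\to[0,1]$, equal to one on $B(0,1/2)$ and zero outside $B(0,1)$. On $\overline\Omega$ define
\[
g(x):=\frac{\sum_{y\in Y}\phi((x-y)/(ar))\,u(y)}{\sum_{y\in Y}\phi((x-y)/(ar))},
\]
and let $b_i$ be the Lebesgue mean of $g$ over $C_i$. Both depend linearly on $u$.

We use the standard potential estimate on a bounded connected Lipschitz domain $G$,
\begin{equation}\label{eq:riesz}
\Big|g(x)-\frac1{|G|}\int_Gg\Big|\lesssim\int_G|\nabla g(z)|\,|x-z|^{1-d}\,dz,\qquad x\in\overline G.
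\end{equation}
For convex $G$ the constant is $(\mathrm{diam}\,G)^d/(d|G|)$ \cite[Lemma 7.16]{GT}. The last bound in the next lemma is an effective resistance estimate; for related bounds on uncontaminated graphs see \cite{LRH}.

\begin{lemma}\label{lem:smooth}
Let $s\le K$. For each fixed $A$ there is $A'$ such that, for all $u$ and $x\in\overline\Omega$,
\begin{equation}\label{eq:local}
r^2|\nabla g(x)|^2+\frac1K\sum_{y\in Y\cap B(x,Ar)}|u(y)-g(x)|^2\lesssim\frac{Q[B(x,A'r)]}{K^2}.
\end{equation}
Consequently,
\begin{align}
\int_\Omega|\nabla g|^2&\lesssim r^{d-2}D^2,&\sum_{y\in Y}|u(y)-g(y)|^2&\lesssim KD^2,\label{eq:grad}\\
\sum_{y\in Y\cap C_i}|u(y)-b_i|^2&\lesssim mr^{d-2}D^2,&\sup_{C_i}|g-b_i|^2&\lesssim\Lambda D^2.\label{eq:poinc}
\end{align}
\end{lemma}

\begin{proof}
Let $y,y'\in Y\cap B(x,ar)$ be distinct and not adjacent. The $K$ nearest neighbors of each lie in $B(x,4ar)$, so at least $9K/10$ of them are planted. As $s\le K$, the two vertices have at least $4K/5$ common neighbors. Averaging over these gives
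\[
|u(y)-u(y')|^2\le\frac5{2K}\,(e(y)+e(y')).
\]
Adding the adjacent pairs, we find
\[
\sum_{y,y'\in Y\cap B(x,ar)}|u(y)-u(y')|^2\lesssim Q[B(x,ar)].
\]
The weights defining $g(x)$ are $O(1/K)$, so Jensen's inequality bounds the sum in \eqref{eq:local} when $A=a$. Writing $\phi_y$ for $\phi((x-y)/(ar))$, we have
\[
\nabla g(x)=\sum_y\nabla\phi_y\,(u(y)-g(x))\Big/\sum_y\phi_y,
\]
and the gradient bound follows from Cauchy--Schwarz. For larger $A$, cover $\overline\Omega\cap B(x,Ar)$ by boundedly many balls $B(x',ar)$ with $x'\in\overline\Omega$. Each $x'$ is joined to $x$ by a path in $\overline\Omega$ of length $O(r)$, along which the gradient bound applies. This proves \eqref{eq:local}.

Integrating \eqref{eq:local} gives the first bound in \eqref{eq:grad}. Summing it over an $r$-net, and using the gradient bound to replace $g(x)$ by $g(y)$, gives the second. Next, since $Kr^{-d}=m$,
\[
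\sum_{y\in Y\cap C_i}|u(y)-b_i|^2\lesssim r^{-d}\int_{C_i}\sum_{y\in Y\cap B(x,r)}|u(y)-b_i|^2\,dx\lesssim KD^2+m\int_{C_i}|g-b_i|^2,
\]
and the Poincar\'e inequality gives the first bound in \eqref{eq:poinc}. For the second, use \eqref{eq:riesz} with $G=C_i$. The region $|z-x|\le r$ contributes $O(D)$ by \eqref{eq:local}. On the rest of $C_i$ apply Cauchy--Schwarz, noting that the integral of $|x-z|^{2-2d}$ there is $O(r^{2-d}\Lambda)$.
\end{proof}

Let $\mathbf b_i\in\R^k$ be the vector of the numbers $b_i$ associated with $u_1,\dots,u_k$, and let $\cV$ be the span of these eigenvectors.

\begin{lemma}\label{lem:embed}
Let $s$ satisfy the hypotheses of Theorem~\ref{thm:break}(i). Then $\cV$ contains the constants, $\lambda_k\lesssim sK/m$, and
\begin{equation}\label{eq:embed}
\sum_i\sum_{y\in Y\cap C_i}|\xi(y)-\mathbf b_i|^2+\sum_{x\in Z}|\xi(x)|^2=o(m).
\end{equation}
Also $\mathbf b_i\cdot\mathbf b_j=\mathbf 1_{i=j}/\nu(C_i)+o(1)$, and the $k$-means centers, suitably numbered, are $\mathbf b_i+o(1)$.
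\end{lemma}

\begin{proof}
Each planted anchor has at least $p:=K+1-s\ge1$ clean neighbors. By \eqref{eq:poinc}, a vector in the kernel of $\Delta$ is constant on each $Y\cap C_i$. So the kernel has dimension at most $k$, and lies in $\cV$.

Consider the indicators of the $(\delta/4)$-neighborhoods of the $k$ clusters. By \eqref{eq:radius}, a linear combination of these can vary only along edges selected by planted anchors, and there are at most $sK$ such edges. The min-max principle gives $\lambda_k\lesssim sK/m$.

For $u=u_l$ we therefore have $D^2\lesssim s/K$. By \eqref{eq:poinc}, the first sum in \eqref{eq:embed} is $O(mr^{d-2}s/K)=o(m)$, and so $b_i=O(1)$. For $x\in Z$, average the inequality
\[
u(x)^2\le3(u(x)-u(y))^2+3(u(y)-g(y))^2+3g(y)^2
\]
over $p$ clean neighbors $y$. Summing over $x$ and using \eqref{eq:grad} and \eqref{eq:poinc},
\[
\sum_{x\in Z}u(x)^2\lesssim\frac{Q(u)+sKD^2}p+s(1+\Lambda D^2)\lesssim\frac{K^2}p+K\Lambda=o(m).
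\]
This proves \eqref{eq:embed}. Orthogonality of the $u_l$ now gives $\sum_i\nu(C_i)\mathbf b_i\mathbf b_i^T=I+o(1)$, so the $k$ vectors $\nu(C_i)^{1/2}\mathbf b_i$ are asymptotically orthonormal. The centers $\mathbf b_i$ have $k$-means cost $o(m)$, and hence so do the optimal centers. This forces an optimal center to lie within $o(1)$ of each $\mathbf b_i$.
\end{proof}

\begin{lemma}\label{lem:point}
Suppose that $s\le K/24$ and $s\Lambda\lesssim K$, and let $u\in\cV$ with $\|u\|^2\lesssim m$. If $x\in\overline\Omega$ and $x'$ is any anchor with $|x'-x|\le r$, then
\[
|u(x')-g(x)|\lesssim\sqrt{s/K}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:embed} applies. By linearity we may take $u=u_l$, whose eigenvalue $\lambda$ is at most $s$ for large $m$. Let $M$ and $M_Y$ be the maxima of $|u|$ over $Y\cup Z$ and over $Y$. The vertex $x'$ has at least $K/2$ clean neighbors, all within $O(r)$ of $x$. By \eqref{eq:local}, the mean of $u$ over them is $g(x)+O(D)$. It has at most $s$ planted neighbors, so the eigenvalue equation at $x'$ gives
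\begin{equation}\label{eq:point}
|u(x')-g(x)|\le O(D)+6sM/K.
\end{equation}
At a vertex where $|u|=M$, all terms of $\Delta u$ have the same sign. Hence $(K/2)(M-M_Y)\le\lambda M$, and so $M\le2M_Y$. Since $g=O(1)$ by \eqref{eq:poinc}, applying \eqref{eq:point} to the clean anchors gives $M_Y\le O(1)+M_Y/2$. Thus $M=O(1)$, and \eqref{eq:point} gives the claim.
\end{proof}

\subsection{Estimates for polygons}

In this subsection the clusters are two convex polygons and $s=o(K)$. Set
\[
R:=4L/K^2,\qquad \rho(x):=\big(K/(\pi mq(x))\big)^{1/2},
\]
and note that $\log(1/r)=L/2$. Let $e^\circ(y)$ be the part of $e(y)$ due to clean neighbors. Then $Q_i(u):=\frac12\sum_{y\in Y\cap C_i}e^\circ(y)$ is the energy of the edges within $Y\cap C_i$.

Fix a small $\eta>0$ and tile the plane by squares of side $\eta r$. A square is \emph{regular} if it lies in $\Omega$ and its number of clean anchors is within a factor $1\pm\eta$ of the expected number. Let $\cB_A$ be the set of points of $\Omega$ within $Ar$ of a square that is not regular. When $K$ is of order $\log m$, such squares can occur in the interior, but they do not matter.

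\begin{lemma}\label{lem:bad}
For fixed $\eta$ and $A$, w.h.p.\ $\displaystyle\sup_{z\in\overline\Omega}\int_{\cB_A}(|x-z|+r)^{-2}\,dx=o(L)$.
\end{lemma}

\begin{proof}
Fix $\gamma>0$. A disc of radius $t\ge rL$ meets $N\asymp(t/\eta r)^2$ squares. If $\gamma N$ of those inside $\Omega$ are too full, then so is their union, and likewise for too empty. By Chernoff's inequality this has probability at most $2^{N+1}e^{-c_\eta\gamma NK}$, which is at most $m^{-3}$ because $L\to\infty$. Take a union bound over dyadic $t$ and centers in an $r$-net. The boundary accounts for area $O(rt)$ in each disc. Hence $|\cB_A\cap B(z,t)|=o(t^2)$, uniformly in $z$ and $t\ge rL$. Now sum over dyadic annuli about $z$; the disc of radius $rL$ contributes $O(\log L)$.
\end{proof}

Fix a large $A$ and call the points of $\Omega\setminus\cB_A$ \emph{good}. Near a good point $x$, sums over clean anchors in discs of radius of order $r$ are Riemann sums for the intensity $mq(x)$, with relative error $O(\eta)$. In particular, as $s=o(K)$, each clean anchor within $A_0r$ of $x$ has its $K$th nearest neighbor at distance $(1+O(\eta))\rho(x)$. In the next two proofs we let $m\to\infty$ and then $\eta\to0$.

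Write $g_{z,t}$ for the mean of $g$ over $\Omega\cap B(z,t)$.

\begin{lemma}\label{lem:res}
W.h.p., for all $u$ and all $z\in\overline{C_i}$,
\begin{equation}\label{eq:res1}
|g(z)-b_i|^2\le\frac\pi\theta\,RQ_i(u)+o(R)\,Q(u).
\end{equation}
For fixed distinct points $w_1,\dots,w_N\in\partial C_i$ that are not vertices, we also have
\begin{equation}\label{eq:res2}
\sum_{l=1}^N|g_{w_l,r^{2/3}}-b_i|^2\le\frac23\,RQ_i(u)+o(R)\,Q(u).
\end{equation}
\end{lemma}

\begin{proof}
\emph{A sharp gradient bound.} We use the kernel of Burago, Ivanov and Kurylev \cite{BIK}. Let $h=(1-A_1\eta)\rho(z)$, with $A_1$ a large constant. On $G:=\Omega\cap B(z,3/L)$ define $\tilde g$ in the same way as $g$, but with weights $(1-|x-y|^2/h^2)_+$. By \eqref{eq:local},
\begin{equation}\label{eq:tilde}
|\tilde g(x)-g(x)|^2+r^2|\nabla\tilde g(x)|^2\lesssim K^{-2}Q[B(x,A'r)].
\end{equation}
In particular $\tilde g=g+O(D)$ and $\int_G|\nabla\tilde g|^2\lesssim D^2$.

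Let $x\in G$ be good. The weights at $x$ sum to $(\frac12+O(\eta))K$. Summing over $y\in Y\cap B(x,h)$, we have for every unit vector $\mathbf n$
\[
\Big|\sum(y-x)\Big|\lesssim\eta Kh,\qquad \sum((y-x)\cdot\mathbf n)^2=(\tfrac14+O(\eta))Kh^2.
\]
Any clean anchor $y_0$ in the square containing $x$ is adjacent to all the other clean anchors of $B(x,h)$. In the formula for $\nabla\tilde g$, split $u(y)-\tilde g(x)$ at $u(y_0)$. Cauchy--Schwarz gives
\[
|\nabla\tilde g(x)|\le(2+O(\eta))\Big(\frac{e^\circ(y_0)}{Kh^2}\Big)^{1/2}+O(\eta)\frac{|u(y_0)-\tilde g(x)|}h.
\]
Square this using $(\alpha+\alpha')^2\le(1+\eta)\alpha^2+(2/\eta)\alpha'^2$, average over $y_0$, and integrate. The squares involved hold $(1+O(\eta))K/(\pi h^2)$ clean anchors per unit area. The second term contributes $O(\eta)D^2$, by \eqref{eq:local}, \eqref{eq:grad} and \eqref{eq:tilde}. Therefore
\begin{equation}\label{eq:sharp}
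\int_{G\setminus\cB_A}|\nabla\tilde g|^2\le\frac{4\pi}{K^2}\sum_{y\in Y\cap B(z,4/L)}e^\circ(y)+O(\eta)D^2.
\end{equation}

\emph{Passing through the scales.} In the plane the Poincar\'e and trace inequalities are scale invariant. Means of $g$ or $\tilde g$ over discs or arcs in $\Omega$ therefore change by $O(D)$ when the radius changes by a bounded factor and the center moves by at most a comparable distance. In particular, $g(z)=g_{z,r}+O(D)$ and $g_{z,1/L}=b_i+O(D\log L)$.

Let $z'$ be a boundary point nearest to $z$, and $z''$ a vertex nearest to $z'$. Put $d_1=|z-z'|$ and $d_2=|z'-z''|$. For a small constant $c$, intersect the intervals
\[
[r,d_1],\qquad[2\max(r,d_1),\,cd_2],\qquad[3\max(r,d_1,d_2),\,1/L]
\]
with $[r,1/L]$, discarding any that are empty. They are disjoint and cover $[r,1/L]$ up to bounded logarithmic length. With these radii and the centers $z,z',z''$ we obtain disjoint annuli. They meet $\Omega$ in annular sectors whose angles are $2\pi$, $\pi$ and a vertex angle, so all are at least $\theta$.

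On such a sector, with angle $\alpha$ and center $\zeta$, set $J(x)=1/(\alpha|x-\zeta|)$, and set $J=0$ off the sectors. The means of $\tilde g$ over the inner and outer arcs of a sector differ by at most the integral of $J|\nabla\tilde g|$ over it. Thus
\[
|g(z)-b_i|\le\int J|\nabla\tilde g|+O(D\log L),\qquad\int J^2\le\frac L{2\theta}.
\]
By Lemma~\ref{lem:bad} and Cauchy--Schwarz, $\cB_A$ contributes $o(\sqrt L)D$ to the first integral. On the remainder use \eqref{eq:sharp}, whose first term is at most $8\pi Q_i(u)/K^2$. Since $4LD^2=RQ(u)$, this gives \eqref{eq:res1}.

For \eqref{eq:res2}, take $z=w_l$ and the single half annulus with radii $r^{2/3}$ and $1/L$, for which $\int J^2\le L/(3\pi)$. The discs $B(w_l,4/L)$ are disjoint, so the resulting bounds may be added.
\end{proof}

Let $\psi_{z,t}(x)$ equal one for $|x-z|\le t$, vanish for $|x-z|\ge1/L$, and be affine in $\log|x-z|$ in between.

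\begin{lemma}\label{lem:cut}
W.h.p.\ the following holds uniformly in $z\in\partial C_i$. If $C_i$ lies in a sector with apex $z$ and angle $\alpha$, and $t=r^\mu L$ with $\mu\in\{2/3,1\}$, then
\[
RQ_i(\psi_{z,t})\le\frac\alpha{\pi\mu}+o(1).
\]
\end{lemma}

\begin{proof}
Put $\ell=\log(1/(Lt))\sim\mu L/2$. Only anchors with $t/2\le|y-z|\le2/L$ have $e^\circ(y)\ne0$. For such a $y$ and a clean neighbor $y'$,
\[
|\psi_{z,t}(y')-\psi_{z,t}(y)|\le\frac{|(y'-y)\cdot\mathbf n|+o(r)}{\ell\,|y-z|},\qquad\mathbf n=\frac{y-z}{|y-z|}.
\]
If $y$ is good, this gives $e^\circ(y)\le(1+O(\eta))K\rho(z)^2/(4\ell^2|y-z|^2)$. Regular squares near $z$ hold $(1+O(\eta))K/(\pi\rho(z)^2)$ clean anchors per unit area. So the good anchors contribute at most $(1+O(\eta))K^2\alpha/(8\pi\ell)$ to $Q_i$. For the others, $e^\circ(y)\lesssim Kr^2/(\ell|y-z|)^2$. By Lemma~\ref{lem:bad}, applied to $\cB_{A+1}$, they contribute $o(K^2L/\ell^2)=o(1/R)$.
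\end{proof}

Call a planted anchor a \emph{bridge} if it has clean neighbors in both polygons. By \eqref{eq:radius}, a bridge is at distance at least $\delta/3$ from $\Omega$. Its clean neighbors are therefore among its own $K$ nearest neighbors.

\begin{lemma}\label{lem:bridge}
Assume (P1). W.h.p., for every $Z$ and every bridge $x$, the clean neighbors of $x$ in $C_i$ lie within $t:=r^{2/3}L$ of the point $w\in\overline{C_i}$ nearest to $x$.
\end{lemma}

\begin{proof}
The distances from a bridge to the two polygons differ by $O(r)$. If bridges tend to infinity in a direction $\mathbf n$ as $m\to\infty$, the support functions of the polygons must agree at $\mathbf n$. By (P1), $\mathbf n$ is then interior to the normal cone at a vertex of each. By compactness, for large $m$ all bridges outside some fixed disc satisfy $|x-y|\ge|x-w|+c|y-w|$ for $y\in C_i$. For these bridges, \eqref{eq:radius} puts the neighbors within $O(r)$ of $w$.

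Now let $x$ lie in that disc, and suppose that it has a clean neighbor $y\in C_i$ with $|y-w|>t$. Convexity gives $|x-y|^2\ge|x-w|^2+t^2$, so $|x-y|\ge|x-w|+ct^2$. The convex set $C_i\cap B(x,|x-y|)$ thus contains a disc of radius of order $t^2$ next to $w$, and has $y$ in its closure. It therefore contains an open triangle of area at least $c't^3=c'r^2L^3$. This triangle holds fewer than $K$ clean anchors.

W.h.p.\ there is no such triangle. Each would contain one of at least half the area with vertices in $m^{-2}\mathbb Z^2$. There are $O(m^{12})$ of these, and each holds fewer than $K$ clean anchors with probability at most $e^{-c''KL^3}$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:break}]
(i) By Lemma~\ref{lem:embed}, only $o(m)$ anchors are planted or mislabeled. Fix $A$. The expected fraction of $X_n$ with no clean anchor within $Am^{-1/d}$ is at most $e^{-cA^d}$. Every other mislabeled point is within $Am^{-1/d}$ of one of these $o(m)$ anchors. Such points lie in $o(m)$ cubes of a fixed grid of mesh $m^{-1/d}$. The sum over all cubes of the squared number of points of $X_n$ has mean $O(n^2/m)$. By Markov's inequality and Cauchy--Schwarz, w.h.p.\ every such family of cubes holds $o(n)$ points. Now let $A\to\infty$.

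(ii) Number the clusters so that $p_1\in\overline{C_1}$ and $p_2\in\overline{C_2}$ are at distance $\delta$. All other clusters are at distance at least $\sqrt3\,\delta/2$ from the segment $[p_1,p_2]$. By continuity, some $x_b$ on the segment is the center of a ball giving $\nu$-mass $K/(2m)$ to each of $C_1$ and $C_2$. W.h.p.\ its $K$ nearest clean anchors include $(\frac12+o(1))K$ from each.

Plant between one and $K/4$ copies of $x_b$, and between $K+1$ and $2K$ copies of a remote point. No clean anchor selects a planted one, and each $Y\cap C_i$ is connected by Lemma~\ref{lem:count}. The copies of $x_b$ join $C_1$ to $C_2$ and to no other cluster. The remote copies form one component. There are thus exactly $k$ components, so $\xi$ takes a different constant value on each, and $k$-means returns them. The smallest such list has $K+2$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
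The anchor $x'$ nearest to a point $x\in C_i$ is within $r$ of it. By \eqref{eq:poinc} and Lemma~\ref{lem:point},
\[
|\xi(x')-\mathbf b_i|\lesssim\sqrt{s\Lambda/K}\le\sqrt c.
\]
By Lemma~\ref{lem:embed}, the centers are $\mathbf b_j+o(1)$ and are at least $2-o(1)$ apart. For small $c$ the anchor $x'$ therefore has label $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Put $\kappa=K/L\ge1$. In both parts $s=O(\kappa)=o(K)$ and $RsK=O(1)$. By Lemma~\ref{lem:embed} there is $u\in\cV$ with $b_1=0$, $b_2=1$ and $\|u\|^2\lesssim m$. Then $RQ(u)=O(1)$, and $\cV$ is spanned by $u$ and the constants. So $2$-means cuts $u$ at the level $\frac12+o(1)$. By Lemma~\ref{lem:point}, the label of $x\in\Omega$ is determined by comparing $g(x)+o(1)$ with $\frac12$.

Call $f:Y\cup Z\to[0,1]$ \emph{admissible} if, with $o(m)$ exceptions, it equals $0$ on $Y\cap C_1$ and $1$ on $Y\cap C_2$. By \eqref{eq:embed}, such an $f$ satisfies $\|u-f\|^2=o(m)$. Hence
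\begin{equation}\label{eq:orth}
R\,|Q(u,u-f)|\le R\lambda_2\|u\|\,\|u-f\|=o(1).
\end{equation}

\emph{Part (i).} Suppose that an admissible $f$ vanishes on all of $Y\cap C_1$. The edges within $Y\cap C_1$ contribute $Q_1(u)$ to $Q(u,u-f)$. On every other edge use $\alpha(\alpha-\alpha')\ge-\alpha'^2/4$. Then \eqref{eq:orth} gives
\begin{equation}\label{eq:power}
RQ_1(u)\le\tfrac14RQ(f)+o(1).
\end{equation}
This is a form of the maximum power transfer principle of circuit theory.

We now build $f$ for an arbitrary $Z$. Let
\[
\gamma:=\frac{2/3}{\kappa+2/3}\le\frac25,\qquad H:=1-\gamma\max_x\psi_{w(x),\,r^{2/3}L}.
\]
Here $x$ runs over the bridges, $w(x)$ is the point of $\overline{C_2}$ nearest to $x$, and an empty maximum is zero. Put $f=0$ on $Y\cap C_1$ and $f=H$ on $Y\cap C_2$. Since $H=1$ outside the $(1/L)$-neighborhood of $\partial C_2$, this is consistent with admissibility. By convexity and Lemma~\ref{lem:cut}, $RQ_2(f)$ is at most $(\frac32+o(1))\gamma^2$ times the number of bridges.

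We next define $f$ on $Z$, and bound the contribution to $RQ(f)$ of the edges from each planted anchor to clean anchors. Note that $RK/4=1/\kappa$.
\begin{itemize}
\item At a bridge put $f=(1-\gamma)/2$. By Lemma~\ref{lem:bridge}, $f$ is $0$ or $1-\gamma$ at its clean neighbors. Including its share of $RQ_2(f)$, a bridge contributes at most
\[
\frac{(1-\gamma)^2}\kappa+\Big(\frac32+o(1)\Big)\gamma^2=\frac{1+o(1)}{\kappa+2/3}.
\]
\item If all its clean neighbors are in $C_1$, put $f=0$. The contribution is zero.
\item If it is within $A_0r$ of $C_2$, put $f=H$. It has $O(K)$ clean neighbors, all within $O(r)$, so the contribution is $o(1/\kappa)$.
\item Otherwise it has at most $K$ clean neighbors, all in $C_2$. Put $f=1-\gamma/2$. The contribution is at most $\gamma^2/\kappa\le(1-\gamma)/\kappa=1/(\kappa+2/3)$.
\end{itemize}
Edges within $Z$ contribute at most $Rs^2=o(1)$. Thus $RQ(f)\le s/(\kappa+2/3)+o(1)$. Combining \eqref{eq:res1} and \eqref{eq:power},
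\[
\sup_{C_1}g^2\le\frac s{4s_*}+o(1).
\]
The same argument with the polygons exchanged bounds $\sup_{C_2}(1-g)^2$. Both bounds stay below $1/4$ by a positive margin, so the output is exact.

\emph{Part (ii): the planted points.} Passing to subsequences, we may assume that $s$ is constant or tends to infinity. In the first case let $N=s$. In the second let $N$ be a large constant. Put
\[
c_1:=\frac\theta\pi,\qquad c_2:=\Big(\frac\kappa s+\frac2{3N}\Big)^{-1},\qquad U_0:=\frac{c_2}{c_1+c_2}.
\]
The ratio $c_1/c_2$ tends to $1/\sigma$ in the first case and to $1/\sigma+2\theta/(3\pi N)$ in the second. We may therefore assume that $\lim\beta U_0>1/2$.

Near the point $x_0$ of (P2), the equidistant set is an arc of a parabola. Choose $N$ distinct points of this arc close to $x_0$, with nearest points $w_1,\dots,w_N$ on the side of $C_2$. By continuity, moving each by $o(1)$ along the normal through $w_l$ gives the center $x_l$ of a disc in which both polygons have $\nu$-mass $K/(2m)$. Plant $(1+o(1))s/N$ copies of each $x_l$, with $s$ points in total.

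Since $s=o(K)$, w.h.p.\ the clean neighbors of a copy of $x_l$ differ from the clean anchors in this disc by $o(K)$ points, and lie in the concentric disc of mass $2K/m$. Both discs meet $C_1$ within $O(r)$ of $v$. They meet $C_2$ in circular segments centered at $w_l$, with width of order $r^{2/3}$. By the law of large numbers, w.h.p.\ each copy has
\begin{itemize}
\item $(\frac12+o(1))K$ clean neighbors in $C_1$, all within $O(r)$ of $v$;
\item $(\frac12+o(1))K$ clean neighbors in $C_2$, all within $O(r^{2/3})$ of $w_l$, with only $o(K)$ in any disc of radius $2t'$, where $t':=r^{2/3}/L$.
\end{itemize}
For the last claim, cut the segment across its width into a large fixed number of strips.

\emph{A lower bound on $Q(u)$.} Put $U=g(v)$ and $V_l=g_{w_l,r^{2/3}}$. These are bounded, because $LD^2=O(1)$. By \eqref{eq:local}, the mean of $u$ over the first group of neighbors is $U+o(1)$.

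We claim that its mean over the second group is $V_l+o(1)$. Replacing $u$ by $g$ changes this mean by $O(D)$, by \eqref{eq:grad}. The proof of the second bound in \eqref{eq:poinc}, applied on the convex set $C_2\cap B(y,t')$, gives
\[
|g(y)-g_{y,t'}|^2\lesssim LK^{-2}Q[B(y,2t')].
\]
Each anchor lies in $B(y,2t')$ for only $o(K)$ members $y$ of the group. So the average of the right side is $o(LD^2)=o(1)$. Finally, $|g_{y,t'}-V_l|\lesssim D\log L=o(1)$. This proves the claim.

The edges from a vertex to two groups of sizes $n_1,n_2$ have energy at least $n_1n_2/(n_1+n_2)$ times the squared difference of the group means. Together with Lemma~\ref{lem:res}, this yields
\begin{equation}\label{eq:lower}
RQ(u)\ge c_1U^2+\sum_{l=1}^N\Big(\frac s{N\kappa}(V_l-U)^2+\frac32(1-V_l)^2\Big)-o(1).
\end{equation}
The quadratic expression has minimum $E_0:=c_1c_2/(c_1+c_2)$. It is attained when $U=U_0$ and all $V_l$ equal a common value $V_0\in[U_0,1]$.

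\emph{The profile of $u$.} Define an admissible function by
\[
f:=\begin{cases}
U_0\,\psi_{v,rL}&\text{on }Y\cap C_1,\\
1-(1-V_0)\sum_l\psi_{w_l,r^{2/3}L}&\text{on }Y\cap C_2,\\
(U_0+V_0)/2&\text{on }Z.
\end{cases}
\]
Lemma~\ref{lem:cut} gives $RQ(f)\le E_0+o(1)$. By \eqref{eq:orth} and \eqref{eq:lower},
\[
RQ(u-f)=RQ(f)-RQ(u)+2RQ(u,u-f)\le o(1).
\]
Apply the second bound in \eqref{eq:poinc} to $u-f$. The number $b_1$ for this function is $o(1)$, and $\psi_{v,rL}$ varies by $o(1)$ over distances $r$. We obtain
\[
\sup_{C_1}|g-U_0\psi_{v,rL}|=o(1).
\]
On $B(v,r^\beta)$ we have $\psi_{v,rL}\ge\beta-o(1)$. Since $\lim\beta U_0>1/2$, all points of $C_1\cap B(v,r^\beta)$ receive the label of $C_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The number $S$ of planted anchors is hypergeometric, with mean and variance at most $\varepsilon m$. Given $S$, the clean anchors are a uniform subset of $X_n$ of size $m-S$. In the positive statements, Chebyshev's inequality shows that w.h.p.\ $S\le(1-\gamma)K$ in case (i) and $S\le(1-\gamma)s_*$ in case (ii), for some fixed $\gamma>0$. The theorems then apply with $m-S\sim m$ clean anchors.

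For the attack in (i), plant the two points from the proof of Theorem~\ref{thm:break}(ii). Choose their multiplicities so that the anchors contain on average $(\gamma+o(1))K$ copies of $x_b$ and $(1+\gamma+o(1))K$ remote copies, with $\gamma>0$ small. For (ii), plant $x_1,\dots,x_N$ with equal multiplicities, so that $\mathbb ES\sim\sigma s_*$ for some $\sigma>1$ close to one. In each case the numbers of copies drawn are w.h.p.\ asymptotic to their means, which is all that the earlier proofs require.
\end{proof}

\section{Further comments on breakdown}\label{app:further}

The range in which a single planted point suffices is compatible with \eqref{eq:K}. Take the uniform density on two polygons of total area one. In the proof of Lemma~\ref{lem:count}, the constant $a$ is then absolute. For all but boundedly many net points, which lie near the vertices, at least half of the ball of radius $ar/4$ is inside $\Omega$. The exceptional net points need only $K\to\infty$. No other step requires $\kappa_0$ to be large, so here $\kappa_0$ is an absolute constant, independent of $\theta$. For small $\theta$ we may thus take $K\sim\kappa\log m$ with $\kappa_0<\kappa<\pi/\theta-2/3$. The clean sample is then recovered exactly, while one planted point mislabels at least $m^c$ anchors, for some $c>0$.

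We have not identified the best constant in Theorem~\ref{thm:exact} for $d\ge3$, the threshold for planar clusters with smooth boundary, or the worst planar error when $s$ is a fixed fraction of $K$. All of the results are asymptotic and concern the unnormalized Laplacian.
\end{appendices}

\end{document}
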